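# A Short Greedy Proof of Order-Optimality in Distributed Computing of Linearly Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user requests $L$ linear combinations of $K$ subfunction outputs from servers that can each compute at most $M$ of them. We assume linear encoding and decoding, no subpacketization, no limit on the number of servers, and a task assignment that may depend on the demand. Namboodiri, Peter, Malak and Elia proved that the rate $\min\{K,L\lceil K/(L+M-1)\rceil\}$ is achievable. They also proved that over $\mathbb F_q$ with $q\ge eK/M$ it is within a factor of three of the optimum, and within a factor of two if $L+M-1$ divides $K$.

We give a short proof of this theorem, in which one greedy scan of the demand matrix replaces their nullspace design and block partition. Over any field, the scan achieves the rate $\max\{L,\lceil LK/(L+M-1)\rceil\}$, which never exceeds theirs. A known counting bound then shows, with no divisibility condition, that this rate is within a factor of two of the optimum for $q\ge eK/M$. It is exactly optimal over infinite fields and over sufficiently large finite fields.

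**Index Terms.** Coded distributed computation, linearly separable functions, sparse matrix factorization, greedy algorithms, communication-computation tradeoff.

## I. Introduction

When a computation is spread over many servers, giving each server less to compute usually forces more messages to be sent. The $(K,L,M)$ linearly separable function computation problem of [1] isolates this tension. A user wants $L$ linear combinations of $K$ subfunction outputs, each server can compute $M$ of these outputs, and the cost is the number of linearly coded messages that the user receives. One message per output is needed when $M=1$, whereas $L$ messages suffice when $M=K$.

The main result of [1] locates the optimal worst-case cost $R^*$ between these extremes. It concerns the rate

$$R_1=\min\left\{K,\;L\left\lceil\frac{K}{L+M-1}\right\rceil\right\}$$

and has three parts.

- The rate $R_1$ is achievable [1, Theorem 1].
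- Over $\mathbb F_q$, we have $R^*\ge\max\big\{L,\;LK/\big(L+M+\log_q\binom KM\big)\big\}$ [1, Theorem 3].
- For $q\ge eK/M$, we have $R_1\le 3R^*$, and $R_1\le 2R^*$ if $(L+M-1)\mid K$ [1, Theorem 4].

This paper proves all three parts from first principles.

### A. Related Works

The scheme in [1] cuts the demand matrix into blocks of $L+M-1$ columns and completes each block to full rank. It derives the transmissions from left nullspaces of submatrices, and then shows that the chosen null vectors are independent. The converse in [1] uses entropy inequalities for the factors of the demand matrix.

The closest later work is the multi-user extension [2] by the same authors. It keeps the nullspace scheme and the blocks, but obtains a slightly stronger converse by counting factorizations. For a single user it yields optimality over $\mathbb R$, and as $q\to\infty$, provided that $(L+M-1)\mid K$. Our converse is the counting argument of [2], and we claim no novelty for it.

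The problem goes back to Wan, Sun, Ji and Caire [3], who studied it with stragglers, and the factorization viewpoint appears in the work of Khalesi and Elia [4]. Cyclic assignments are standard in gradient coding [5] and in Short-Dot codes [6]. Without stragglers, Short-Dot gives each subfunction to $L$ cyclically consecutive servers and achieves $LK/M$ over $\mathbb R$ under divisibility conditions.

Our scheme borrows two ingredients. The server groups are cyclic as in [6], and are cut out in the manner of McNaughton's wrap-around rule [7]. As in [1], each server also has one subfunction that no other server computes. The new step is the greedy rule that combines these ingredients for every demand matrix.

### B. Contributions

All results refer to the linear model without subpacketization described in Section II.

- **A shorter achievability proof (Theorem 1).** We read the columns of the demand matrix once and apply one of two rules to each. The proof needs a single invariant, together with the fact that $L$ independent vectors span $\mathbb F^L$. It involves no nullspaces, matrix inverses, rank completion or column blocks, and it treats all parameters and all fields at once.
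- **The theorem of [1], with a better constant (Theorems 2 and 3).** The factor three in [1] comes from rounding the number of blocks up. The scan rounds only the final rate, so for $q\ge eK/M$ it is always within a factor of two of the optimum.
- **Exact rates (Corollary 1).** The scan is optimal for all $K,L,M$ when the field is infinite or has more than $\big(2\binom KM\big)^K$ elements. This by-product is not needed for the theorem of [1].

The other results of [1], on demand-independent assignments, general covering designs and the number of servers, are outside our scope.

### C. Organization

Section II states the problem as a matrix factorization. Section III gives the scheme. Section IV gives the converse and the optimality results, and Section V concludes.

### D. Notations and Definitions

A vector is *$M$-sparse* if it has at most $M$ non-zero entries. It is *normalized* if it is non-zero and its first non-zero entry is $1$. The $r$-th unit vector is $\mathbf e_r$, and the span of the empty set is $\{\mathbf 0\}$. Throughout, $1\le L\le K$, $1\le M\le K$, and

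$$\rho=\frac{LK}{L+M-1}.$$

## II. System Model and Problem Formulation

We use the model of [1] over a field $\mathbb F$. Let $y_k=f_k(W_k)$ be the output of the $k$-th subfunction on the $k$-th dataset, and let $\mathbf y=[y_1,\dots,y_K]^\intercal$. The user requests $\mathbf D\mathbf y$, where $\mathbf D=[\mathbf d_1,\dots,\mathbf d_K]\in\mathbb F^{L\times K}$.

Once $\mathbf D$ is known, each server is assigned at most $M$ subfunctions and sends linear combinations of their outputs. Outputs are not split into subpackets, and the user decodes linearly. The number of servers is unrestricted, so each message may come from its own server.

A scheme with $R$ messages is therefore a factorization

$$\mathbf D=\mathbf C\mathbf A=\sum_{r=1}^R\mathbf c_r\mathbf a_r^\intercal,\qquad \mathbf c_r\in\mathbb F^L,\quad \mathbf a_r\in\mathbb F^K\text{ is $M$-sparse}. \tag{1}$$

Server $r$ sends $x_r=\mathbf a_r^\intercal\mathbf y$, and the user computes $\sum_r\mathbf c_rx_r$.

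A rate $R$ is *achievable* if every $\mathbf D$ of rank $L$ has a factorization (1), and $R^*$ is the smallest achievable rate. Every $L\times K$ matrix can be written as $\mathbf B\mathbf D'$ with $\mathbf D'$ of rank $L$. Hence an achievable rate in fact serves every $\mathbf D\in\mathbb F^{L\times K}$.

## III. Achievability

**Theorem 1.** *Over any field, the rate*

$$R_g=\max\{L,\lceil\rho\rceil\}$$

*is achievable. Moreover $R_g\le R_1$, so $R_1$ is achievable.*

*Proof.* Write $R=R_g$. Then $L\le R\le K$, and the inequality $R\ge\rho$ rearranges to

$$(K-R)L\le R(M-1).$$

We can therefore write the list of servers $1,\dots,R$ down $M-1$ times in succession, and cut from it $K-R$ *groups* of $L$ consecutive entries. Each group has $L$ distinct servers, and each server lies in at most $M-1$ groups.

At the start, every group is unused and no server holds a vector. For $k=1,\dots,K$, do the following.

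- **(a)** If $\mathbf d_k$ is a linear combination of the vectors $\mathbf c_r$ held within some unused group, put the coefficients in column $k$ of $\mathbf A$, with zeros elsewhere. Mark that group as used.
- **(b)** Otherwise, pick a server $r$ that holds no vector and give it $\mathbf c_r=\mathbf d_k$. Let column $k$ of $\mathbf A$ be $\mathbf e_r$.

In both cases $\mathbf d_k=\sum_r\mathbf A(r,k)\,\mathbf c_r$. Row $r$ of $\mathbf A$ receives at most one non-zero entry from (b) and at most $M-1$ from (a). Thus we obtain (1), provided that (b) never runs out of servers.

The vectors held within any unused group are linearly independent, because (b) hands out a vector only when it lies outside their span. Suppose that all $R$ servers hold vectors when $\mathbf d_k$ is reached. Then only $k-1-R<K-R$ groups have been used, so some group is unused. Its $L$ independent vectors span $\mathbb F^L$, and so (a) applies.

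Finally, $R_1$ is an integer that is at least $L$ and at least $\rho$. Hence $R_g\le R_1$. ∎

**Example 1.** Let $(K,L,M)=(6,2,3)$, and consider

$$\mathbf D=\begin{bmatrix}1&1&1&1&1&1\\0&1&2&3&4&5\end{bmatrix}$$

over $\mathbb F_7$. Here $R_g=3$ and $R_1=4$, and the groups are $\{1,2\}$, $\{3,1\}$ and $\{2,3\}$. The scan gives, in order,

$$\mathbf c_1=\mathbf d_1,\quad \mathbf c_2=\mathbf d_2,\quad \mathbf d_3=-\mathbf c_1+2\mathbf c_2,\quad \mathbf c_3=\mathbf d_4,\quad \mathbf d_5=2\mathbf c_1-\mathbf c_3,\quad \mathbf d_6=-\mathbf c_2+2\mathbf c_3.$$

The servers send

$$x_1=y_1-y_3+2y_5,\qquad x_2=y_2+2y_3-y_6,\qquad x_3=y_4-y_5+2y_6,$$

and the two requested functions are $x_1+x_2+x_3$ and $x_2+3x_3$.

**Remark 1.** Suppose that $K=L+M-1$ and $\mathbf D$ has rank $L$. Then every group contains all the servers. If servers are picked in increasing order, the scan outputs the reduced row echelon form of $\mathbf D$. Up to scaling and the choice of pivot columns, these rows are the transmissions obtained from nullspaces in [1, Lemma 1]. For larger $K$, the overlap between groups takes the place of the block partition.

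## IV. Converse and Order-Optimality

### A. Counting Converse

The next bound is the single-user case of [2, Theorem 2], with a factor $q/(q-1)$ rounded up to $2$. We include its proof. Put

$$\varepsilon=\log_q\left(2\binom KM\right)\le 1+\log_q\binom KM. \tag{2}$$

By (2), the bound implies [1, Theorem 3].

**Theorem 2.** *Over any finite field $\mathbb F_q$,*

$$R^*\ge\max\left\{L,\;\frac{LK}{L+M-1+\varepsilon}\right\}.$$

*Proof.* A demand of rank $L$ needs at least $L$ terms in (1), so $R^*\ge L$.

By rescaling $\mathbf c_r$, we may take every $\mathbf a_r$ in (1) to be normalized, with $\mathbf c_r=\mathbf 0$ for a zero term. Each set of $M$ positions supports $1+q+\dots+q^{M-1}\le 2q^{M-1}$ normalized vectors. A term $\mathbf c_r\mathbf a_r^\intercal$ therefore takes at most

$$q^L\cdot\binom KM\cdot 2q^{M-1}=q^{L+M-1+\varepsilon}$$

values. Each of the $q^{LK}$ matrices is a sum of $R^*$ terms, so $LK\le R^*(L+M-1+\varepsilon)$. ∎

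### B. Gap to the Optimum

The following theorem contains [1, Theorem 4].

**Theorem 3.** *Let $\mathbb F=\mathbb F_q$.*

1. *For every $q$, if $(L+M-1)\mid K$, then*
$$\frac{R_1}{R^*}\le 1+\frac{\log_q\binom KM+1}{L+M-1}.$$
2. *If $q\ge eK/M$, then $R_g\le 2R^*$ and $R_1\le 3R^*$. If also $(L+M-1)\mid K$, then $R_1\le 2R^*$.*

*Proof.* Theorem 2 gives

$$\rho\le\left(1+\frac{\varepsilon}{L+M-1}\right)R^*. \tag{3}$$

When $(L+M-1)\mid K$ we have $R_1=\rho$, so part 1 follows from (2) and (3).

For part 2, the terms of degree $M-1$ and $M$ in the series for $e^M$ give $e^M\ge 2M^M/M!$. Hence

$$2\binom KM\le\frac{2K^M}{M!}\le\left(\frac{eK}{M}\right)^M\le q^M.$$

Thus $\varepsilon\le M\le L+M-1$, and (3) gives $\rho\le 2R^*$. Since $2R^*$ is an integer and is at least $L$, we get $R_g\le 2R^*$. Finally, $R_1\le\rho+L\le 3R^*$ in general, and $R_1=\rho\le 2R^*$ under the divisibility condition. ∎

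This completes the proof of the main theorem of [1].

**Remark 2.** Part 2 also holds under the alternative hypothesis $q\ge K$ mentioned in [1]. If $M\ge2$, then $2\binom KM\le K^M\le q^M$ and the same proof applies. If $M=1$, a demand with no zero column forces $R^*=K=R_g=R_1$.

Some hypothesis on $q$ is necessary. Summing the outputs that have equal columns of $\mathbf D$, at most $M$ at a time, gives $R^*\le K/M+q^L$, whereas $R_g\ge K/2$ when $L=M$. For fixed $q$, the ratio $R_g/R^*$ is therefore unbounded.

### C. Exact Optimality

Theorem 1 also removes the divisibility condition from the known optimality results. The lower bound in case 3 below is the degrees-of-freedom count of [2, Theorem 4], written for an arbitrary infinite field. The one in case 4 is the count used for [1, Theorem 6].

**Corollary 1.** *We have $R^*=\max\{L,\lceil LK/(L+M-1)\rceil\}$ in each of the following cases:*

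1. *$K\le L+M-1$, over any field;*
2. *$\mathbb F=\mathbb F_q$ with $q>\big(2\binom KM\big)^K$;*
3. *$\mathbb F$ is infinite;*
4. *$L=2$ and $\mathbb F=\mathbb F_q$ with $q\ge K-1$.*

*Proof.* The rank bound $R^*\ge L$ holds over any field. By Theorem 1, it therefore suffices to prove $R^*\ge\rho$.

*Case 1.* Here $\rho\le L$.

*Case 2.* Here $R^*\varepsilon\le K\varepsilon<1$, so Theorem 2 gives $LK<R^*(L+M-1)+1$. Both sides are integers, so $LK\le R^*(L+M-1)$.

*Case 3.* Suppose that $R^*<\rho$, and normalize the vectors $\mathbf a_r$ as in Theorem 2. For each $r$, fix $M$ positions that are to contain the support of $\mathbf a_r$, and fix one of them at which $\mathbf a_r$ equals $1$. The $LK$ entries of (1) are then polynomials in $R^*(L+M-1)<LK$ variables.

Any $n$ polynomials in fewer than $n$ variables are algebraically dependent. So some non-zero polynomial vanishes on all matrices obtained with these positions. There are finitely many choices of positions, and the product of the corresponding polynomials vanishes on all of $\mathbb F^{L\times K}$. Over an infinite field, no non-zero polynomial can do so.

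*Case 4.* The plane $\mathbb F_q^2$ has $q+1\ge K$ lines through the origin, so we can choose $\mathbf D$ with pairwise independent columns. Take a factorization (1) of $\mathbf D$ with $R^*$ terms. No column of $\mathbf A$ is zero. At most $R^*$ columns of $\mathbf A$ have exactly one non-zero entry, since two such entries in the same row would make two columns of $\mathbf D$ parallel. Counting the non-zero entries of $\mathbf A$ gives $R^*M\ge 2K-R^*$, that is, $R^*\ge\rho$. ∎

## V. Conclusions

For linear schemes without subpacketization, the order-optimality theorem of [1] follows from one greedy scan and one count. The scan achieves $\max\{L,\lceil LK/(L+M-1)\rceil\}$ over every field. This rate is within a factor of two of the optimum when $q\ge eK/M$, and equals the optimum over infinite fields and sufficiently large finite fields.

We have not tried to optimize the field size in case 2 of Corollary 1, and we leave open the exact rate over smaller fields. It would also be interesting to know whether a similar scan works with stragglers [3] or under the connectivity constraints of [2].
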